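# On the 4ε Bound for Analogical Inference w.r.t. Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Couceiro, Hug, Prade and Richard stated that, for a Boolean function ε-close to an affine one, a random sample leads to an analogical error with probability at most 4ε. This statement is false, as Cunha *et al.* showed by computer enumeration, so no proof of it can be given. We replace the enumeration by a three-line argument, which covers every sampling distribution under which inference reaches more than four new items on average. We then prove two corrected statements. A single random inference errs with probability at most 3ε, and this is optimal. Majority voting on a uniformly random sample has expected error at most 4ε, except possibly in dimensions 5 to 8.

## 1 Introduction

Analogical inference predicts the label $f(\mathbf x)$ from labeled items $\mathbf a,\mathbf b,\mathbf c$ such that "$\mathbf a$ is to $\mathbf b$ as $\mathbf c$ is to $\mathbf x$". In the Boolean setting, it is free of errors exactly when $f$ is affine [Couceiro *et al.*, 2017]. What happens when $f$ is only close to affine?

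Let $\mathrm{err}_{S,f}$ be the proportion of items that are mislabeled from a random sample $S$. The main result of [Couceiro *et al.*, 2018] (Proposition 6 for $\delta=0$, Proposition 7 in general) asserts that, if $f$ is ε-close to an affine function, then

$$P(\mathrm{err}_{S,f}>\delta)\le 4\varepsilon(1-\delta).\tag{$\star$}$$

**We do not prove $(\star)$, because it is false.** This was discovered by Cunha *et al.* [2025]. They take the indicator of one vertex of $\mathbb B^4$, enumerate $2^{15}$ samples, and obtain a probability of at least $0.42$ where $(\star)$ allows $0.25$. They also prove an average-case bound for a predictor that averages its candidate values, under regularity and independence assumptions on the sample.

The informal claim behind $(\star)$, that a prediction is wrong with probability at most $4\varepsilon$, has another reading. Couceiro and Lehtonen [2024] quote it as a bound on the *average* error rate. The counterexample does not contradict this reading. The 2018 argument does not establish it either, since it does not analyze the majority vote. We prove it for the original classifier, in all dimensions but four, and we know of no earlier proof.

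Section 2 describes analogies as translates of fixed shapes. Section 3 recalls the classifier and examines its votes on and near affine functions. Section 4 contains the simpler refutation of $(\star)$, followed by the corrected bounds. Beyond elementary probability, we use only Harris's inequality, in Section 4.3.

## 2 Analogical Proportions

Let $\mathbb B=\{0,1\}$. Items of $\mathbb B^m$ and labels are added modulo 2. Following [Miclet and Prade, 2009], $a:b::c:d$ holds when $abcd$ belongs to

$$M=\{0000,1111,1100,0011,1010,0101\},$$

and it holds for vectors when it holds in each component. The equation $a:b::c:y$ has no solution if $abc\in\{100,011\}$. Otherwise its unique solution is $a+b+c$. The larger model $K=M\cup\{0110,1001\}$ [Klein, 1982] always has the solution $a+b+c$. We use $M$ unless otherwise stated.

The set $M$ is closed under complementation, and its patterns ending in $0$ are $0000$, $1100$ and $1010$. Hence $\mathbf a:\mathbf b::\mathbf c:\mathbf x$ holds iff

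$$(\mathbf a,\mathbf b,\mathbf c)=(\mathbf x+\mathbf u+\mathbf v,\ \mathbf x+\mathbf u,\ \mathbf x+\mathbf v)\tag{1}$$

for some vectors $\mathbf u,\mathbf v$ with disjoint supports. When both are nonzero, we call the set $\{\mathbf u,\mathbf v,\mathbf u+\mathbf v\}$ a *shape*. A shape determines $\mathbf u,\mathbf v$ up to order. Distinct shapes share at most one point, since each point of a shape is the sum of the other two. Let $\deg(\mathbf y)$ be the number of shapes containing $\mathbf y$.

**Property 1**

1. *There are $N=(3^m-2^{m+1}+1)/2$ shapes.*
2. *$\sum_{\mathbf y\ne\mathbf 0}(\deg(\mathbf y)+1)^2\le Q$, where $Q=\frac54\,5^m+4^m$.*
3. *For any linear form $\ell$, at most $3^m/8$ shapes satisfy $\ell(\mathbf u)=\ell(\mathbf v)=1$.*

**Proof:** There are $3^m$ ordered pairs with disjoint supports, and $2^{m+1}-1$ of them contain $\mathbf 0$. This gives item 1.

If $\mathbf y$ has weight $j\ge1$, it plays the role of $\mathbf u+\mathbf v$ in $2^{j-1}-1$ shapes, and lies in $2^{m-j}-1$ others. Item 2 follows from $\sum_{j=0}^m\binom mj(2^{j-1}+2^{m-j})^2=Q$.

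Finally, let $\ell$ involve $k$ variables. Sum $\frac14(1-(-1)^{\ell(\mathbf u)})(1-(-1)^{\ell(\mathbf v)})$ over the ordered disjoint pairs. After expansion, each term factors over the coordinates, and the sum is $\frac14\big(3^m-2\cdot3^{m-k}+(-1)^k3^{m-k}\big)\le 3^m/4$. Each shape of item 3 is counted twice. □

## 3 Analogy and Affine Functions

### 3.1 Predicting by Majority

Let $f:\mathbb B^m\to\mathbb B$, $S\subseteq\mathbb B^m$ and $\mathbf x\notin S$. Each triple $(\mathbf a,\mathbf b,\mathbf c)\in S^3$ with $\mathbf a:\mathbf b::\mathbf c:\mathbf x$ *votes* for the solution of $f(\mathbf a):f(\mathbf b)::f(\mathbf c):y$, or *abstains* if there is none. The following notions are those of [Couceiro *et al.*, 2018].

**Definition 1** *If at least one vote is cast, the prediction at $\mathbf x$ is the majority label, with ties settled by a fair coin. The error $\mathrm{err}_{S,f}$ is the number of items $\mathbf x\notin S$ receiving a prediction different from $f(\mathbf x)$, divided by $2^m$.*

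**Definition 2** *A function $f$ is ε-approximately affine if it differs on at most $\varepsilon2^m$ items from an affine function $g=\ell+g(\mathbf 0)$, where $\ell$ is a linear form.*

A *uniform sample* is drawn uniformly among all subsets of $\mathbb B^m$. Probabilities and expectations include the tie-breaking coins.

By (1), the triples in analogy with $\mathbf x\notin S$ correspond to the shapes contained in $S+\mathbf x$. Each such shape gives two triples, which differ by exchanging $\mathbf b$ and $\mathbf c$ and behave identically. We may therefore count one vote or abstention per shape.

### 3.2 Exact Prediction

The case $\varepsilon=0$ of $(\star)$ is true. It is part of the following result of [Couceiro *et al.*, 2017], which has a short direct proof.

**Proposition 1** *We have $\mathrm{err}_{S,f}=0$ for every $S$ iff $f$ is affine.*

**Proof:** If $f$ is affine, (1) gives $f(\mathbf a)+f(\mathbf b)+f(\mathbf c)=f(\mathbf x)$, so every vote is correct.

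Conversely, suppose the labels on some two-dimensional face of the cube have odd sum. Then one vertex disagrees with the other three, and it is mislabeled from the sample made of those three. So, in the absence of errors, every such face has even sum. For each unit vector $\mathbf e_i$, the value $f(\mathbf x+\mathbf e_i)+f(\mathbf x)$ is then unchanged by flipping any coordinate of $\mathbf x$. It is a constant $\omega_i$, whence $f(\mathbf x)=f(\mathbf 0)+\sum_i\omega_ix_i$. □

### 3.3 Votes Near an Affine Function

Fix an affine function $g$ with linear part $\ell$, and call an item *corrupted* if $f$ and $g$ differ on it.

**Property 2** *For given $\mathbf u,\mathbf v$ in (1), one of the four positions $\mathbf a,\mathbf b,\mathbf c,\mathbf x$ is **harmless**: if it is the only corrupted position, the triple abstains. This position does not depend on $\mathbf x$. It is the last one iff $\ell(\mathbf u)=\ell(\mathbf v)=1$.*

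**Proof:** Complementing all labels does not affect solvability, so we may assume $g(\mathbf x)=0$. There are four cases, and in each the resulting pattern starts with an unsolvable triple.

| $\ell(\mathbf u),\ell(\mathbf v)$ | labels under $g$ | position flipped | result |
|---|---|---|---|
| 0, 0 | 0000 | $\mathbf a$ | 1000 |
| 1, 0 | 1100 | $\mathbf b$ | 1000 |
| 0, 1 | 1010 | $\mathbf c$ | 1000 |
| 1, 1 | 0110 | $\mathbf x$ | 0111 |

□

## 4 Approximately Affine Functions

### 4.1 Why the Stated Bound Fails

Let $A(S)$ be the set of items outside $S$ that are in analogy with some triple of $S^3$. We use the functions of [Cunha *et al.*, 2025], but average over the choice of the vertex instead of enumerating samples.

**Proposition 2** *Whatever the distribution of $S$, the bound $(\star)$ fails for $\delta=0$ as soon as $\mathbb E|A(S)|>4$.*

**Proof:** The indicator $f_{\mathbf p}$ of a vertex $\mathbf p$ is $2^{-m}$-approximately affine. If $\mathbf p\in A(S)$, all labels in $S$ are $0$, so $\mathbf p$ is wrongly labeled $0$. Thus $(\star)$ would give

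$$\mathbb E|A(S)|\le\sum_{\mathbf p}P(\mathrm{err}_{S,f_{\mathbf p}}>0)\le2^m\cdot4\cdot2^{-m}=4.\qquad\square$$

For a uniform sample, a single shape already gives $P(\mathbf p\in A(S))\ge1/16$, so $(\star)$ fails for every $m\ge7$. The experiments of [Couceiro *et al.*, 2018] use $m=8$ and $|S|=128$. It fails there too, since $\mathbb E|A(S)|\ge128\cdot\frac{128\cdot127\cdot126}{255\cdot254\cdot253}>15$.

The 2018 argument correctly observes that an error involves a corrupted item among $\mathbf a,\mathbf b,\mathbf c,\mathbf x$. It then bounds the probability of each of the four cases by ε. But these items were selected because they produce an error, so they need not be uniformly distributed.

Enlarging the constant 4, or requiring $\delta>0$, does not repair the statement.

**Proposition 3** *Fix $r\ge4$, $\varepsilon=2^{-r}$ and $0\le\delta<\varepsilon/2$. For the ε-approximately affine function $f(\mathbf x)=x_1\cdots x_r$ and a uniform sample, $P(\mathrm{err}_{S,f}>\delta)\to1$ as $m\to\infty$.*

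**Proof:** Call a shape *exceptional* if one of its points vanishes on the first $r$ coordinates. Then $\mathbf u$ or $\mathbf v$ does, so there are at most $2^r3^{m-r}<3^m/5$ exceptional shapes.

Let $C=f^{-1}(1)$ and $\mathbf x\in C$. Let $Z_{\mathbf x}$ be the number of nonexceptional shapes in $S+\mathbf x$ minus the number of exceptional ones. Nonexceptional shapes carry the labels $000$, so $\mathbf x$ is mislabeled whenever $\mathbf x\notin S$ and $Z_{\mathbf x}>0$.

We have $\mathbb EZ_{\mathbf x}\ge(N-2\cdot3^m/5)/8\sim3^m/80$. Disjoint shapes occur independently, so $\operatorname{Var}Z_{\mathbf x}\le\sum_{\mathbf y}\deg(\mathbf y)^2\le Q$. Chebyshev's inequality gives $P(Z_{\mathbf x}\le0)=O((5/9)^m)$. Hence the proportion of items of $C$ with $Z_{\mathbf x}\le0$ tends to $0$ in probability, while $|C\setminus S|/2^m$ tends to $\varepsilon/2>\delta$ in probability. □

### 4.2 A Single Inference

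The union bound of [Couceiro *et al.*, 2018] becomes valid when the analogy itself is drawn at random. Property 2 then removes one of its four terms.

**Proposition 4** *Let $f$ be ε-approximately affine. Let $\mathbf a:\mathbf b::\mathbf c:\mathbf x$ be a random analogy whose distribution is unchanged when any fixed vector is added to its four items. Then $(\mathbf a,\mathbf b,\mathbf c)$ casts a wrong vote with probability at most $3\varepsilon$.*

**Proof:** Condition on $\mathbf u,\mathbf v$ in (1). Each of the four items is then uniform, and so is corrupted with probability at most ε. A wrong vote requires a corrupted position other than the harmless one, and there are three such positions. □

The constant is optimal. If $\mathbf u,\mathbf v\neq\mathbf 0$ and $f=f_{\mathbf p}$, the vote is wrong exactly when $\mathbf p\in\{\mathbf b,\mathbf c,\mathbf x\}$, which has probability $3\cdot2^{-m}$.

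Proposition 4 applies in every dimension and to every sample size. Draw $S$ uniformly, possibly among the sets of a given size, and draw $\mathbf x$ uniformly and independently. Condition on $\mathbf x\in A(S)$, when this is possible, and pick uniformly a triple of $S^3$ in analogy with $\mathbf x$. Each step is invariant under translation.

### 4.3 The Majority Vote

We return to the classifier of Definition 1.

**Proposition 5** *Let $m\le4$ or $m\ge9$. If $f$ is ε-approximately affine and $S$ is a uniform sample, then*

$$\mathbb E[\mathrm{err}_{S,f}]\le4\varepsilon.$$

*Consequently, $P(\mathrm{err}_{S,f}>\delta)\le4\varepsilon/\delta$ for every $\delta>0$.*

The idea is to freeze the sample *as seen from* $\mathbf x$, so that every voting item is again uniform. Because of abstentions, we also need to know that enough shapes vote.

For this we use Harris's inequality [Harris, 1960]. Let $T$ be a random subset of a finite set, whose elements are chosen independently, and let $F,G$ be real functions of $T$. If both are decreasing, then $\mathbb E[FG]\ge\mathbb EF\,\mathbb EG$. If one is increasing and the other decreasing, the inequality is reversed. The differential inequality in the next proof is that of [Janson, 1990].

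**Property 3** *Consider a family of $n\ge1$ shapes, and let $s$ be the number of them contained in a uniform sample $T$. With $\mu=n/8$ and $\lambda=n^2/(2Q)$,*

$$\mathbb E\,\frac1{s+1}\le e^{-\lambda}+\frac{1+3/\lambda}{\mu}.$$

**Proof:** For a member $t$ of the family, let $X_t$ count the other members $t'$ that meet $t$ and satisfy $t'\setminus t\subseteq T$. Let $Y_t$ count the members contained in $T$ and disjoint from $t$. Both are increasing functions of $T\setminus t$. Moreover $Y_t\le s$, and $s=1+X_t+Y_t$ when $t\subseteq T$.

Let $d_{\mathbf y}$ be the number of members containing $\mathbf y$, so that $\sum d_{\mathbf y}=3n$. Put $D=Q/(4n)=\mu/\lambda$. By Property 1,

$$1+\frac1n\sum_t\mathbb EX_t=1+\frac{\sum d_{\mathbf y}(d_{\mathbf y}-1)}{4n}=\frac{n+\sum d_{\mathbf y}^2}{4n}\le D.$$

Set $\varphi(z)=\mathbb Ez^s$ for $0<z\le1$. The inequalities of Harris and Jensen give

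$$\varphi'(z)=\frac18\sum_t\mathbb Ez^{X_t+Y_t}\ge\frac{\varphi(z)}8\sum_t\mathbb Ez^{X_t}\ge\mu z^{D-1}\varphi(z).$$

Integrating $\varphi'/\varphi$ from $z$ to $1$ yields $\varphi(z)\le e^{-\lambda(1-z^D)}$. Therefore

$$\mathbb E\,\frac1{s+1}=\int_0^1\varphi(z)\,dz\le e^{-\lambda}\sum_{j\ge0}\frac{\lambda^j}{j!\,(jD+1)}.$$

The term $j=0$ is $e^{-\lambda}$. Since $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$ for $j\ge1$, the other terms sum to at most $\frac1D\big(\frac1\lambda+\frac3{\lambda^2}\big)=\frac{1+3/\lambda}\mu$. □

**Proof of Proposition 5:** Take $g$ and $\ell$ as in Definition 2. Call a shape *blocked* if $\ell(\mathbf u)=\ell(\mathbf v)=1$, and *open* otherwise. Draw $\mathbf x$ uniformly and independently of $S$. Then $T=S+\mathbf x$ is a uniform sample independent of $\mathbf x$, and $\mathbf x\notin S$ iff $\mathbf 0\notin T$.

Fix $T$ with $\mathbf 0\notin T$, containing $s$ open shapes and $q$ blocked ones. Each of these open shapes puts weight 1 on its harmless point and weight 2 on its other two points. Each blocked one puts weight 1 on its three points. Let $L$ be the total weight on the points $\mathbf y$ such that $\mathbf x+\mathbf y$ is corrupted. As $\mathbf x$ is still uniform,

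$$\mathbb E[L\mid T]\le(5s+3q)\varepsilon.$$

Score a shape $+1$ if it votes for $g(\mathbf x)$, $-1$ if it votes against, and $0$ if it abstains. Without corruption, open shapes score $1$ and blocked shapes score $0$. Corruption lowers the score of a blocked shape by at most 1. It lowers that of an open shape by at most 2, and by only 1 if the harmless point alone is corrupted. The total score is thus at least $s-L$.

Suppose $\mathbf x$ is not corrupted. There is no error if $L=0$ or $L<s$, and if $L=s\ge1$ an error has probability at most $1/2$. In all cases, including $L\ge s+1$, an error has probability at most $L/(s+1)$. Now $\mathbf x$ is corrupted with probability at most ε, and the event $\mathbf 0\notin T$ has probability $1/2$ independently of $(s,q)$. Hence

$$\mathbb E[\mathrm{err}_{S,f}]\le\frac\varepsilon2\Big(1+\mathbb E\,\frac{5s+3q}{s+1}\Big)=\frac\varepsilon2\Big(6+\mathbb E\,\frac{3q-5}{s+1}\Big).$$

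It remains to bound the last expectation by 2. By Property 1, $\mathbb Eq\le3^m/64$, so Harris's inequality gives

$$\mathbb E\,\frac{3q-5}{s+1}\le\Big(\frac{3^{m+1}}{64}-5\Big)\,\mathbb E\,\frac1{s+1}.\tag{2}$$

For $m\le4$, the right-hand side is negative.

For $m\ge9$, the number of open shapes is $n\ge\frac383^m-2^m\ge3^m/3$, and $Q\le1.4\cdot5^m$. Property 3 applies with $\mu\ge3^m/24$ and $\lambda\ge\lambda_m:=(9/5)^m/25.2$. It bounds (2) by

$$\frac{3^{m+1}}{64}\,e^{-\lambda_m}+\frac98\Big(1+\frac3{\lambda_m}\Big).$$

Since $\lambda_9>7.8$, this is less than $0.38+1.56<2$ for $m=9$. Both terms decrease afterwards, because $\lambda_{m+1}-\lambda_m>6>\ln3$. This proves the bound on the expectation, and Markov's inequality gives the last assertion. □

### 4.4 From Model M to Model K

With model $K$ there are no abstentions, and the same change of variables suffices in every dimension.

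**Proposition 6** *Suppose that $K$ replaces $M$ in the classifier. If $f$ is ε-approximately affine and $S$ is a uniform sample, then $\mathbb E[\mathrm{err}_{S,f}]\le\frac72\varepsilon$.*

**Proof:** Draw $\mathbf x$ as before, and fix $T=S+\mathbf x$ with $\mathbf 0\notin T$. The voting triples are the translates by $\mathbf x$ of the triples of $T^3$ with sum $\mathbf 0$. If there are none, there is no error. Each of them contains a corrupted item with probability at most $3\varepsilon$. An error requires that $\mathbf x$ be corrupted, or that at least half of the triples contain a corrupted item. By Markov's inequality, this has probability at most $\varepsilon+6\varepsilon$. Finally, $P(\mathbf 0\notin T)=1/2$. □

## 5 Conclusion

Closeness to an affine function does not make a random sample likely to be free of errors, and a three-line count refutes $(\star)$. It does control how often errors occur. A single random inference is wrong with probability at most $3\varepsilon$, and the majority vote satisfies the $4\varepsilon$ bound on average.

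The result for the majority vote has limits. For model $M$, our estimates leave dimensions 5 to 8 open. Also, Propositions 5 and 6 concern uniform samples and the error of Definition 1, normalized by $2^m$ as in the formal statements of [Couceiro *et al.*, 2018]. We do not claim the constant 4 for samples of prescribed size, or for the error normalized by the number of predictions, as used in their experiments.
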